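# Entrywise Limits of Sparse PCA from the Sample Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Most algorithms for sparse principal component analysis (PCA) see the data only through the sample covariance matrix. Agterberg and Sulam bounded the entrywise error of such algorithms, after refitting, by $\sqrt{k\log(p)/n}+s\log(p)/n$. They assumed that the support is recovered and that the whitened observations have independent coordinates. We ask what is achievable for arbitrary subgaussian observations, with a constant relative eigengap, comparable leading eigenvalues, $k^2\le s\to\infty$ and $s\log p\ll n\le p$. When the support is known, the minimax $\ell_{2,\infty}$ risk among all functions of the sample covariance is of order $\sqrt{(k+\log s)/n}+s/n$. When it is unknown, the second term becomes $(s/n)^{2/3}$, up to powers of $\log p$. In both cases the second term can be made polynomially smaller by using the sample covariances of the two halves of the data. Thus the sample covariance is not sufficient even for the optimal entrywise *rate*.

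## 1 INTRODUCTION

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. and centered, with covariance $\Sigma$. PCA seeks the matrix $U$ of the $k$ leading eigenvectors of $\Sigma$. If $p\gtrsim n$ and the eigenvalues are bounded, the eigenvectors of $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$ can be inconsistent (Johnstone and Lu, 2009), so one assumes that $U$ has at most $s$ nonzero rows. The minimax rates in Frobenius norm are well understood (Cai et al., 2013; Vu and Lei, 2013), and functions of $\hat\Sigma$ attain them even for subgaussian data.

Less is known about individual rows of $U$. Xie et al. (2022) treat the spiked model. For general $\Sigma$, Agterberg and Sulam (2022) run a selection algorithm on $\hat\Sigma$ and compute the eigenvectors of the selected submatrix. When the leading eigenvalues are comparable, their bound on the largest row error is

$$\sqrt{\frac{k\log p}{n}}+\frac{s\log p}{n}.\tag{1}$$

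It needs the selection to be correct with high probability (*sparsistency*). It also needs $X_i=\Sigma^{1/2}Y_i$ with $Y_i$ having independent coordinates, a condition that the authors suggest might be relaxed.

In this paper we remove the independence condition and determine how far (1) can then be improved, by any algorithm whose input is $\hat\Sigma$. Under the assumptions of Section 3, the risk is a parametric term plus the following second term.

| Input | Support known | Support unknown |
|---|---|---|
| $\hat\Sigma$ | $s/n$, sharp up to constants | $(s/n)^{2/3}$, sharp up to powers of $\log p$ |
| Two half-sample covariances | at most $(s/n)^{3/2}$ | at most $(s\log(p)/n)^{3/4}$ |

Our main contribution is the first row. Given sparsistency, the rate (1) extends to all subgaussian designs, and its second term can lose its logarithm but nothing more. Without sparsistency, the rate (1) is in general out of reach.

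For Gaussian data $\hat\Sigma$ is sufficient, and the bias of a sample eigenvector can be corrected whenever the effective rank is $o(n)$ (Koltchinskii and Lounici, 2016; Koltchinskii et al., 2020). For subgaussian data, Fan et al. (2019) study the second-order bias of sample eigenspaces, and Koltchinskii and Li (2023) reduce the bias of smooth functionals by sample splitting. To our knowledge it was not known that this bias defeats *every* function of $\hat\Sigma$, or that an unknown support changes its exponent.

Our lower bounds hide a signal by matching spectral measures. This idea appears in Kong and Valiant (2018) and Lu (2026), where an unknown rotation acts on the covariates. Here the rotation acts on the sample index. Lower bounds of order $s\log(p)/n$ that use an unknown covariance are familiar in sparse regression (Cai and Guo, 2017).

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses them. Section 5 outlines the lower bounds. Complete proofs are in the supplementary material.

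### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2\to\infty}$ for the largest row norm. The orthogonal group is $\mathbb O(k)$, and $A_{II}$ is the principal submatrix indexed by $I$. The *Gram matrix* of observations $x_1,\dots,x_n$ is $\sum_ix_ix_i^\top$. We write $\mathcal W_m(N,\gamma)$ for the law of the Gram matrix of $N$ independent $N(0,\gamma I_m)$ vectors, and $\mathrm{TV}$ for total variation distance.

All statements are for large $n$, with $p,s,k$ depending on $n$. The notation $f\ll g$ means $f/g\to0$. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on the parameter $\kappa$ below.

## 2 SPARSE PCA FROM COVARIANCE MATRICES

An estimator is a matrix $\hat U\in\mathbb R^{p\times k}$, and its loss is

$$d_{2\to\infty}(\hat U,U)=\min_{W\in\mathbb O(k)}\|\hat U-UW\|_{2\to\infty}.$$

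We always project the rows of $\hat U$ onto the unit ball. This cannot increase the loss, and it makes the loss at most $2$.

Suppose that a known set $J$ of size $s$ contains the support of $U$. The *refitted estimator* $\tilde U$ of Agterberg and Sulam consists of the $k$ leading eigenvectors of $\hat\Sigma_{JJ}$, padded with zeros. Replacing the true support by the output of a sparsistent algorithm adds at most twice the failure probability to the risk.

For unknown support we use the following procedure. Its parameters $\lambda,\kappa$ are those of Assumption 3, and the data are rescaled so that $\lambda=3/2$.

> **Algorithm 1.** *Input:* symmetric matrices $\hat\Sigma_1,\hat\Sigma_2$, possibly equal, and an integer $m\ge s$.
>
> 1. Let $\Sigma'$ minimize $\max_{|I|\le2s}\|(\hat\Sigma_1-\Sigma')_{II}\|$ over covariance matrices satisfying Assumption 3. Let $V$ contain its $k$ leading eigenvectors.
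> 2. Put $\hat B=(I-VV^\top)\hat\Sigma_1(I-VV^\top)$ and $\Gamma=V^\top\hat\Sigma_2V$.
> 3. For each row $j$, put $\hat v_0=e_j$ and $\hat v_{r+1}=\mathrm{soft}(\hat B\hat v_r)$, where $\mathrm{soft}$ is entrywise soft thresholding at level $m^{-1/2}$.
> 4. With $r_*=\lceil4\log n\rceil$, return the rows
> $$\hat U_{j\cdot}=V_{j\cdot}+\sum_{r=0}^{r_*-1}\hat v_r^\top(\hat\Sigma_2V-V\Gamma)\Gamma^{-r-1}.$$
> If $\Gamma$ is singular, return $V$.

Step 4 is a one-step correction, as in Janková and van de Geer (2021), with the inverse Hessian replaced by a thresholded Neumann series. Step 1 is combinatorial, and we make no claim about running time.

## 3 MAIN RESULTS

**Assumption 1 (Dimensions).** $s\log p\ll n\le p$, $\ s\to\infty$, and $k^2\le s$.

This is essentially the regime of Agterberg and Sulam (2022).

**Assumption 2 (Randomness).** The $X_i$ are i.i.d. and centered, and $\mathbb E\exp(v^\top X_i)\le\exp(v^\top\Sigma v)$ for all $v$.

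Thus the variance proxy is $2\Sigma$, and no independence between coordinates is required. Any larger constant in place of $2$ gives the same results.

**Assumption 3 (Eigenvalues and Sparsity).** For given $\lambda>0$ and a fixed $\kappa\ge1$,

$$\lambda_{k+1}\le\lambda/2,\qquad\lambda\le\lambda_k\le\lambda_1\le\kappa\lambda,$$

and $U$ has at most $s$ nonzero rows.

Let $\mathcal P_s$ be the set of distributions satisfying Assumptions 2 and 3. Let $\mathcal P_J\subset\mathcal P_s$ contain those whose nonzero rows lie in a given set $J$ of size $s$. Define

$$\mathcal R(\mathcal P)=\inf_{\hat U}\sup_{P\in\mathcal P}\mathbb E_P\,d_{2\to\infty}\big(\hat U(\hat\Sigma),U\big),$$

where the infimum is over all measurable, possibly randomized, functions of $\hat\Sigma$.

**Theorem 1 (Known Support).** *Under Assumption 1,*

$$\mathcal R(\mathcal P_J)\asymp\sqrt{\frac{k+\log s}{n}}+\frac sn .$$

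*The refitted estimator attains this rate.*

**Theorem 2 (Unknown Support).** *Under Assumption 1,*

$$\sqrt{\frac{k+\log p}{n}}+\Big(\frac{s}{n\log n}\Big)^{2/3}\lesssim\mathcal R(\mathcal P_s)\lesssim\sqrt{\frac{k+\log p}{n}}+\Big(\frac{s\log p}{n}\Big)^{2/3}.$$

*Algorithm 1, with both inputs equal to $\hat\Sigma$ and a suitable $m$, attains the upper bound.*

The next result shows that these lower bounds come from information lost in forming $\hat\Sigma$.

**Theorem 3 (Two Covariance Matrices).** *Let Assumption 1 hold and let $n$ be even. There are functions $\hat U,\hat U'$ of the sample covariances of the two halves of the data such that*

$$\sup_{\mathcal P_J}\mathbb E\,d_{2\to\infty}(\hat U,U)\lesssim\sqrt{\frac{k+\log s}{n}}+\Big(\frac sn\Big)^{3/2},$$

$$\sup_{\mathcal P_s}\mathbb E\,d_{2\to\infty}(\hat U',U)\lesssim\sqrt{\frac{k+\log p}{n}}+\Big(\frac{s\log p}n\Big)^{3/4}.$$

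For example, take $k=1$ and $p=n^2$, and ignore logarithms. With known support and $s=n^{2/3}$, the two matrices give error $n^{-1/2}$, while their average permits only $n^{-1/3}$. With unknown support and $s=n^{1/3}$, the corresponding rates are $n^{-1/2}$ and $n^{-4/9}$.

## 4 DISCUSSION

**The hard distributions.** They are mixtures of $\lceil\log n\rceil$ centered Gaussians. They have $\lambda_1=\lambda_k$, and the full condition number of $\Sigma$ is below $8$. They can also be given the incoherence $\|U\|_{2\to\infty}\lesssim\sqrt{k/s}$ used by Agterberg and Sulam, whenever the second term of the lower bound is $O(\sqrt{k/s})$; see Remark 1. This restriction is necessary, since otherwise $\hat U=0$ would beat the bound.

**A single entry is already hard.** Whenever the second terms of our lower bounds are much larger than $n^{-1/2}$, the proof establishes them for the one number $(UU^\top)_{12}$. This has two consequences.

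First, the debiased estimator of Janková and van de Geer (2021) is a function of $\hat\Sigma$. It is $\sqrt n$-consistent for subgaussian data when $s\ll\sqrt n/\log p$ and the inverse Hessian is sparse. Without the last condition, no function of $\hat\Sigma$ is uniformly $\sqrt n$-consistent once $s\gg n^{1/4}\log n$.

Second, Koltchinskii (2021) estimates sufficiently smooth functionals of a Gaussian covariance at rate $n^{-1/2}$ in dimension $n^\alpha$, $\alpha<1$, using an iterated bootstrap that depends only on $\hat\Sigma$. Koltchinskii and Li (2023, Remark 4.1) note that it is unclear how to extend such results to subgaussian data. In our construction $(UU^\top)_{12}=f(\Sigma)_{12}$ for a fixed $C^\infty$ function $f$. Hence no extension depending only on $\hat\Sigma$ exists for $\alpha>1/2$.

**What remains open.** Our hard distributions use dependence between coordinates. We do not claim the second terms of the lower bounds under the independence condition of Agterberg and Sulam. Theorem 2 leaves a gap of $(\log n\log p)^{2/3}$, and we do not claim that the exponents in Theorem 3 are optimal.

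## 5 OVERVIEW OF THE PROOFS OF THE LOWER BOUNDS

The main step shows that a Gram matrix cannot distinguish heteroskedasticity from correlation. Let $M=\lceil\log n\rceil$ and $\rho\in(0,1/4]$. Let $H$ be the adjacency matrix of the path $1,2,\dots,M$, and put

$$K(t,t')=I+\tfrac14\big(H+t\,e_1e_1^\top+t'e_Me_M^\top\big),\qquad t,t'\in[0,\rho].$$

By Gershgorin's theorem its eigenvalues lie in $[1/2,3/2]$. Let $(\gamma_l,\varphi_l)_{l\le M}$ be orthonormal eigenpairs of $K(0,\rho)$. Define

$$\pi_l=\varphi_l(1)^2,\qquad\mu_l=\varphi_l(M)^2/\varphi_l(1)^2 .$$

**Lemma 1 (Mixture Weights).** *We have $\pi_l\ge M^{-3}$ and $(1+\rho)^{-2}\le\mu_l\le(1-\rho)^{-2}$. Moreover, $\sum_l\pi_l=\sum_l\pi_l\mu_l=\sum_l\pi_l\gamma_l=1$.*

Define two laws for $(\xi,Z)\in\mathbb R\times\mathbb R^m$. Draw a label $l$ with probability $\pi_l$. Given $l$, draw $Z\sim N(0,\gamma_lI_m)$ and, independently,

$$\xi\sim N(0,1)\ \text{ under }\mathsf P_0,\qquad\xi\sim N(0,\mu_l)\ \text{ under }\mathsf P_1 .$$

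Both laws have identity covariance. Their components have covariance between $I/2$ and $2I$, so Assumption 2 holds. Under $\mathsf P_0$, the variables $\xi$ and $Z$ are independent.

**Proposition 1 (Heteroskedasticity Imitates Correlation).** *Let $m\log n\ll n$. Draw a single vector $\zeta\sim N(0,\frac{\rho}{4n}I_m)$, independently of the sample. The Gram matrix of $(\xi_i,Z_i)_{i\le n}$ under $\mathsf P_1$ and that of $(\xi_i,Z_i+\xi_i\zeta)_{i\le n}$ under $\mathsf P_0$ have laws within total variation $C\rho+o(1)$, where $C$ is absolute.*

The proof rotates the sample index. The two experiments then become Gaussian chains, observed at one end, that differ only at the other end. The remaining observations supply enough noise to hide the difference.

**Lemma 2 (The Far End Is Invisible).** *Let $m\log n\ll n$, and let $n_1,\dots,n_M$ be positive integers with sum $n$. Let $S$ be a sum of independent $\mathcal W_m(n_l-1,\gamma_l)$ matrices. Let $G\in\mathbb R^{M\times m}$ be independent of $S$, with i.i.d. $N(0,K(\rho,t))$ columns. The laws of $(G^\top e_1,\,G^\top G+S)$ for $t=0$ and $t=\rho$ are within total variation $o(1)$, uniformly in $(n_l)$.*

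Informally, Proposition 1 hides a change of order $m/n$ in the inner product of two columns of $\Sigma$, and hence in one entry of $U$. With known support we take $m\asymp s$. With unknown support, one column may have $m\gg s$ entries of size $m^{-1/2}$. Aligning $s$ loadings of size about $n^{-1/2}$ with it changes the inner product by $s/\sqrt{mn}$. Equating this with $m/n$ gives $m/n=(s/n)^{2/3}$.

To carry this out, the sparse loadings must look like a small dense shift. The next lemma uses a Fourier construction of the kind developed for estimating an empirical null (Cai and Jin, 2010).

**Lemma 3 (Sparse Shifts).** *There are absolute constants $c_1,C>0$ with the following property. For $q\in(0,1)$, $\omega>0$ and $|h|\le c_1q\omega$, there are probability measures $\nu_h$ on $\mathbb R$ with mass $1-q$ at zero, mean $h$ and fourth moment at most $C\omega^4$, such that*

$$\mathrm{TV}\big(\nu_h*N(0,v^2),\ \nu_0*N(h,v^2)\big)\le Ce^{-v^2/(4\omega^2)}\qquad\text{for all }v\ge\omega .$$

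## References

Agterberg, J. and Sulam, J. (2022). Entrywise recovery guarantees for sparse PCA via sparsistent algorithms. *AISTATS*. arXiv:2202.04061.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.* 41.

Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.* 47.

Janková, J. and van de Geer, S. (2021). De-biased sparse PCA. *IEEE Trans. Inform. Theory* 67. arXiv:1801.10567.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.* 104.

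Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. *J. Eur. Math. Soc.* 23.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Koltchinskii, V., Löffler, M. and Nickl, R. (2020). Efficient estimation of linear functionals of principal components. *Ann. Statist.* 48.

Koltchinskii, V. and Lounici, K. (2016). Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Ann. Inst. H. Poincaré Probab. Statist.* 52.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*. arXiv:1805.01626.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

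Quenouille, M. H. (1949). Approximate tests of correlation in time-series. *J. Roy. Statist. Soc. B* 11.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scand. J. Statist.* 15.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* 41.

Xie, F., Cape, J., Priebe, C. E. and Xu, Y. (2022). Bayesian sparse spiked covariance model with a continuous matrix shrinkage prior. *Bayesian Anal.* 17.

---

# Supplementary Material

Appendix A proves the theorems. Appendix B proves Proposition 1 and the lemmas. Appendix C states the standard facts that we use.

## A Proofs of Theorems 1–3

### A.1 Lower Bounds

By scaling and relabeling, take $\lambda=4$ and $J=\{1,\dots,s\}$.

**The parametric term.** Let $N=s$ for $\mathcal P_J$ and $N=p$ for $\mathcal P_s$. Let $w$ range over a $1/2$-separated set of at least $e^{ck}$ unit vectors in $\mathbb R^k$, and let $k<j\le N$. Put

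$$U_{j,w}=[e_1,\dots,e_k]\big(I-(1-\cos\vartheta)ww^\top\big)+\sin\vartheta\;e_jw^\top,\qquad\vartheta=c'\sqrt{\frac{k+\log N}n}.$$

The laws $N(0,I+3U_{j,w}U_{j,w}^\top)$ belong to the class. Their $n$-fold products have pairwise Kullback–Leibler divergences $O(n\vartheta^2)$.

Let $d=\|U_{j,w}-U_{j',w'}W\|_{2\to\infty}$ for some $W\in\mathbb O(k)$. If $j\ne j'$, then $d\ge\sin\vartheta$. If $j=j'$ and $w\neq w'$, the first $k$ rows give $\|W-I\|\le\sqrt k\,d+\vartheta^2$. Row $j$ then gives

$$d\ge\sin\vartheta\,\big(\tfrac12-\sqrt k\,d-\vartheta^2\big).$$

Since $\sqrt k\,\vartheta\to0$, in both cases $d\gtrsim\vartheta$. For small $c'$, Fano's inequality gives a risk $\gtrsim\vartheta$.

**The second term.** Fix $\rho$ so that $C\rho\le1/8$ in Proposition 1. With $c_2$ a small constant, set

$$m=\lfloor s/2\rfloor\ \text{ for }\mathcal P_J,\qquad m=\lfloor c_2\,n^{1/3}(s/\log n)^{2/3}\rfloor\ \text{ for }\mathcal P_s .$$

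In both cases $m\log n\ll n$, and we must show that the risk is $\gtrsim m/n$. We may assume $m\ge\sqrt n$, since otherwise the parametric term suffices. For $\mathcal P_s$ we may also assume $m\ge s$, since otherwise the bound for $\mathcal P_J$ suffices.

*Step 1: the prior.* Put $\eta^2=\rho/(8n)$ and $\alpha^2=1/(50m)$. Define $\theta,\delta>0$ by

$$\delta=\tfrac{2}{225}\theta,\qquad\theta-2\delta=\eta^2/\alpha^2,\tag{2}$$

so that $\theta\asymp\delta\asymp m/n$. Let $a',a''$ be independent $N(0,\alpha^2I_m)$ vectors, and let $a=a'+a''$.

For $\mathcal P_J$, put $\beta=\theta a'$. For $\mathcal P_s$, apply Lemma 3 with $q=s/(4m)$ and $\omega=\eta/\sqrt{32\log n}$. Given $(a',a'')$, draw the coordinates $\beta_i\sim\nu_{h_i}$ independently, where

$$h_i=\theta a_i'\,\mathbf 1\{|a'_i|\le3\alpha\sqrt{\log n}\}.$$

Here $|h_i|\lesssim\sqrt{m\log n}/n$ and $q\omega\asymp s/(m\sqrt{n\log n})$. So the condition $|h_i|\le c_1q\omega$ holds if $c_2$ is small enough.

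In both cases the pairs $(a_i,\beta_i)$ are i.i.d., with

$$\mathbb E\beta_i^4\lesssim(n\log n)^{-2},\qquad\mathbb E\,a^\top\beta=\theta/50+O(n^{-2}).$$

By Cauchy–Schwarz, $a^\top\beta$ and $\|\beta\|^2$ have variance $O(1/(n\log n))$, and $\mathbb E\|\beta\|^2\to0$. Define

$$b=\beta-\delta a,\qquad\tau=3\delta-\tfrac43a^\top\beta,\qquad\sigma^2=4-\tau(\tau+\delta)-\tfrac43b^\top\beta,$$

and let $\sigma_0^2=4-\frac43\mathbb E\,b^\top\beta=4+o(1)$. The first relation in (2) gives $\mathbb E\tau=O(n^{-2})$. Also $\mathbb E\|a\|^2=1/25$. By Chebyshev's inequality, with probability $1-o(1)$,

$$|\tau|+|\sigma-\sigma_0|\le\frac{1}{\sqrt n\,(\log n)^{1/4}},\quad\|a\|\le0.21,\quad\|\beta\|\le0.01,\quad|\mathrm{supp}\,\beta|\le\frac s2 .\tag{3}$$

Our prior is the law of $(a,\beta)$ conditioned on (3).

*Step 2: the distribution of an observation.* Define $Y=(y,x,Z)$ by requiring that $((y-x)/\sqrt2,\,Z)\sim\mathsf P_1$ and that $(y+x)/\sqrt2$ be an independent standard normal. Put

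$$X=AY,\qquad A=\begin{pmatrix}\sigma&0&0\\ \tau&1&0\\ b&a&I_m\end{pmatrix}.$$

For $z=(1,\delta,\beta/3)$, direct multiplication gives

$$u:=Az=\big(\sigma,\ \tau+\delta,\ \tfrac43\beta\big),\qquad A^\top u=4z .$$

So $u$ is an eigenvector of the covariance $AA^\top$ with eigenvalue $4$. By (3), $A$ is within $1/4$ of $\mathrm{diag}(\sigma,1,I_m)$ in spectral norm. All other eigenvalues therefore lie in $[9/16,25/16]$.

Append $k-1$ independent $N(0,4)$ coordinates, and then independent $N(0,1)$ coordinates up to dimension $p$. The resulting law belongs to $\mathcal P_J$ or $\mathcal P_s$, respectively. Since $\delta\gtrsim n^{-1/2}\gg|\tau|$, rows 1 and 2 of $U$ point in the same direction and have length at least $\delta/3$.

Let $F$ be the diagonal matrix that changes the sign of coordinate 2. Replacing $X$ by $FX$ gives a second prior on the same class, under which these two rows point in opposite directions.

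*Step 3: the marginal law of $\hat\Sigma$ is nearly invariant under $F$.* We make a sequence of changes and record their cost in total variation.

First replace $(\sigma,\tau)$ by $(\sigma_0,0)$. Given $(a,\beta)$ and the labels, the observations are independent Gaussians with well-conditioned covariances. Each covariance changes by $o(n^{-1/2})$ in Frobenius norm, so Fact 2 bounds the cost by $o(1)$. Next remove the conditioning on (3), also at cost $o(1)$.

Two data matrices with the same Gram matrix differ by an orthogonal transformation of the sample index. Consequently, appending independent Gaussian coordinates acts on Gram matrices as a Markov kernel. We may therefore apply Proposition 1 conditionally on $(a,\beta)$, at cost $1/8+o(1)$. Write $\zeta=\sqrt2\,\eta g$ with $g\sim N(0,I_m)$. The first $m+2$ coordinates of the observations become

$$\big(\sigma_0y_i,\ \ x_i,\ \ Z_i+\bar a\,x_i+\bar b\,y_i\big),\qquad\bar a=a-\eta g,\quad\bar b=\beta-\delta a+\eta g,\tag{4}$$

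where now $x_i,y_i,Z_i$ are independent and $x_i,y_i$ are standard normal.

For $\mathcal P_s$ we make one more change. Condition on $(a'_i,\bar a_i)$ and write

$$\bar b_i=\beta_i-\delta\bar a_i+(1-\delta)\eta g_i .$$

The last term is conditionally Gaussian and independent of $\beta_i$. Its conditional variance is $(1-\delta)^2\eta^2\alpha^2/(\eta^2+\alpha^2)\ge\eta^2/4$. By Lemma 3, at cost $O(n^{-2})$ per coordinate, we may replace $\beta_i$ by $\beta_i^0+h_i$, where $\beta_i^0\sim\nu_0$ is independent of everything else. At a further total cost $o(1)$ we replace $h_i$ by $\theta a_i'$. For $\mathcal P_J$, simply put $\beta^0=0$.

In both cases we now have $\bar b=\beta^0+(\theta a'-\delta a+\eta g)$. The vector in parentheses is jointly Gaussian with $\bar a$, and by (2) their cross-covariance is

$$(\theta\alpha^2-2\delta\alpha^2-\eta^2)I_m=0.$$

Hence $\bar a$ is symmetric and independent of $\bar b$. Changing the signs of $\bar a$ and of all the $x_i$ preserves their joint law, and in (4) it changes only the sign of coordinate 2. The modified law of $\hat\Sigma$ is thus exactly invariant under $\hat\Sigma\mapsto F\hat\Sigma F$. It follows that the marginal laws of $\hat\Sigma$ under our two priors are within total variation $2(1/8+o(1))\le1/2$.

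*Step 4: reduction to testing.* Suppose that $d_{2\to\infty}(\hat U,U)<\delta/6$, with optimal rotation $W$. Then rows 1 and 2 of $\hat U$ are within angle $\pi/6$ of the corresponding rows of $UW$. The sign of $\langle\hat U_{1\cdot},\hat U_{2\cdot}\rangle$ therefore identifies the prior. By Step 3, the two error probabilities of any test based on $\hat\Sigma$ sum to at least $1/2$. The maximum risk is thus at least $\delta/24\asymp m/n$. ∎

**Remark 1 (Incoherence).** Apply a fixed rotation that mixes coordinate 1 and the $N(0,4)$ coordinates with the appended $N(0,1)$ coordinates. Choose it to spread coordinate 1 evenly, with positive weights, over $\lfloor\min(s/8,\delta^{-2})\rfloor$ positions including position 1. Let it spread each $N(0,4)$ coordinate evenly over its own $\lfloor s/(8k)\rfloor$ positions.

The support still has at most $s$ elements, and Steps 3 and 4 still apply. By the fourth moment bound, we may add to (3) the condition

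$$\max_i|\beta_i|\le m^{1/4}n^{-1/2}\le\max(m^{-1/2},m/n).$$

Then $\|U\|_{2\to\infty}\lesssim\sqrt{k/s}+m/n$.

### A.2 Upper Bounds with Known Support

Take $\lambda=1$ and restrict all matrices to $J$. By interlacing, Assumption 3 is preserved. Let $\Delta=\hat\Sigma-\Sigma$, and let $\Delta_1,\Delta_2$ be the corresponding errors for the two halves. Let $\epsilon$ be the largest of their spectral norms; for Theorem 1 only $\Delta$ is needed. By Fact 1, $\mathbb E\epsilon^r\lesssim(s/n)^{r/2}$ for $r\le3$. The event that $\epsilon$ exceeds a small constant has probability $O(e^{-cn})$ and can be ignored.

Let $P_\Delta$ project onto the leading $k$-dimensional eigenspace of $\Sigma+\Delta$, and let $R=(zI-\Sigma)^{-1}$. Integrating the Neumann series along the contour at distance $1/4$ from $[1,\kappa]$ gives

$$P_\Delta=UU^\top+P_1(\Delta)+P_2(\Delta,\Delta)+O(\epsilon^3)$$

in spectral norm, where

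$$P_1(\Delta)=\frac1{2\pi i}\oint R\Delta R\,dz,\qquad P_2(\Delta,\Delta')=\frac1{2\pi i}\oint R\Delta R\Delta'R\,dz .$$

Since $P_\Delta^2=P_\Delta$, we have $U^\top P_1U=0$. The matrix $\Phi(\Delta)=P_\Delta U(U^\top P_\Delta U)^{-1/2}$ is an orthonormal basis of the range of $P_\Delta$, and

$$\Phi(\Delta)=U+L(\Delta)+Q(\Delta,\Delta)+O(\epsilon^3),\qquad L=P_1U,\quad Q=(I-\tfrac12UU^\top)P_2U .$$

Applying Fact 1(a) under the integral gives $\mathbb E\|L(\Delta)\|_{2\to\infty}\lesssim\sqrt{(k+\log s)/n}$. The remaining error is $O(\epsilon^2)$. This proves the upper bound in Theorem 1.

For Theorem 3 we use the half-sample jackknife of Quenouille (1949). Let $\tilde U,\tilde U_1,\tilde U_2$ be the refitted estimators from the full sample and from the halves. Let $W_b$ be the orthogonal polar factor of $\tilde U_b^\top\tilde U$, and put

$$\hat U=2\tilde U-\tfrac12(\tilde U_1W_1+\tilde U_2W_2).$$

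The loss does not depend on the choice of bases, so take $\tilde U=\Phi(\Delta)$ and $\tilde U_b=\Phi(\Delta_b)$.

We have $U^\top L=0$, and $U^\top Q(\Delta,\Delta)$ is symmetric. Hence $\tilde U_b^\top\tilde U-I$ is the sum of $L(\Delta_b)^\top L(\Delta)$, a symmetric matrix of norm $O(\epsilon^2)$, and an $O(\epsilon^3)$ term. It follows that $W_b-I$ is the skew-symmetric part of $L(\Delta_b)^\top L(\Delta)$, up to $O(\epsilon^3)$. These two skew-symmetric parts sum to zero, because $\Delta_1+\Delta_2=2\Delta$. Therefore

$$\hat U=U+L(\Delta)+\tfrac12Q(\Delta_1,\Delta_2)+\tfrac12Q(\Delta_2,\Delta_1)+O(\epsilon^3).$$

Condition on the second argument of each $Q$ term and apply Fact 1(a). Each has expected $2\to\infty$ norm $O(\sqrt{(k+\log s)/n})$. This proves the first bound of Theorem 3. ∎

### A.3 Upper Bounds with Unknown Support

Take $\lambda=3/2$. The inputs to Algorithm 1 are either both $\hat\Sigma$ or the two half-sample covariances. Put

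$$\Delta_b=\hat\Sigma_b-\Sigma,\qquad\epsilon_m=\sqrt{m\log(p)/n},\qquad\epsilon_*=\sqrt{(k+\log p)/n}.$$

Our choices of $m$ will satisfy $\epsilon_m\to0$. We work on the events supplied by Fact 1. They fail with probability $O(p^{-2})$, which contributes negligibly to the risk.

**The initial estimator.** Let $I$ be the union of the supports of $U$ and $V$. Since $\Sigma$ is feasible in Step 1, we have $\|(\Sigma'-\Sigma)_{II}\|\lesssim\epsilon_s$. The two submatrices have leading eigenvectors given by $V$ and $U$, with eigengaps at least $3/4$. Let $U_*=UW$ be the basis closest to $V$ in Frobenius norm, and put $D=V-U_*$. Then $U_*^\top D$ is symmetric and equals $-D^\top D/2$. The Davis–Kahan theorem gives

$$\|D\|\lesssim\epsilon_s,\qquad\|U_*^\top D\|\lesssim\epsilon_s^2 .$$

Write $\Sigma=U_*\Lambda_*U_*^\top+B$, where $BU=0$, $\|B\|\le3/4$ and $\Lambda_*\succeq\frac32I$. Then $\Gamma=\Lambda_*+U_*^\top\Delta_2U_*+O(\epsilon_s^2)$. In particular $\|\Gamma^{-1}\|\le3/4$, and

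$$\begin{aligned}\hat\Sigma_2V-V\Gamma&=BD-D\Gamma+\Delta_2V+U_*(\Lambda_*U_*^\top V-\Gamma)\\&=BD-D\Gamma+\Delta_2V+O(\epsilon_*+\epsilon_s^2).\end{aligned}\tag{5}$$

For every index set $I$ with $|I|\le3m$, enlarging $I$ by the support of $V$ shows that

$$\|(\hat B-B)_{II}\|\lesssim\epsilon_m .\tag{6}$$

**The thresholded sequence.** Suppose that $\|\hat v_r\|\le1$ and that $\hat v_r$ has at most $m$ nonzero entries. By (6), any $m$ entries of $\hat B\hat v_r$ have Euclidean norm at most $3/4+O(\epsilon_m)<1$. So fewer than $m$ entries exceed $m^{-1/2}$ in absolute value, and $\hat v_{r+1}$ has the same two properties. By induction they hold for all $r$.

They also hold for the deterministic sequence $v_0=e_j$, $v_{r+1}=\mathrm{soft}(Bv_r)$. Soft thresholding is $1$-Lipschitz. Restricting to the union of the supports of $\hat v_{r+1}$ and $v_{r+1}$ and using (6), we get

$$\|\hat v_{r+1}-v_{r+1}\|\le\tfrac34\|\hat v_r-v_r\|+O(\epsilon_m).$$

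Hence $\|\hat v_r-v_r\|\lesssim\epsilon_m$ for all $r$.

**Putting it together.** Summation by parts gives

$$\sum_{r<r_*}\hat v_r^\top(BD-D\Gamma)\Gamma^{-r-1}=-D_{j\cdot}+\hat v_{r_*}^\top D\Gamma^{-r_*}+\sum_{r<r_*}(B\hat v_r-\hat v_{r+1})^\top D\Gamma^{-r-1}.$$

The middle term is $O(1/n)$. The matrix $D$ has at most $2s$ nonzero rows, and on those rows $B\hat v_r-\hat v_{r+1}$ has norm $O(\epsilon_m+\sqrt{s/m})$. Combining this with (5),

$$\|\hat U-U_*\|_{2\to\infty}\lesssim\epsilon_*+\epsilon_s\big(\epsilon_m+\sqrt{s/m}\big)+\max_{j,\,r<r_*}\|\hat v_r^\top\Delta_2V\| .\tag{7}$$

If both inputs equal $\hat\Sigma$, write

$$\hat v_r^\top\Delta_2V=v_r^\top\Delta_2U_*+(\hat v_r-v_r)^\top\Delta_2V+v_r^\top\Delta_2D .$$

The first term is $O(\epsilon_*)$ uniformly in $j$ and $r$, by Fact 1(a). The other two are $O(\epsilon_m^2)$, by Fact 1(b). With $m=\lceil s\,\epsilon_s^{-2/3}\rceil$, the bound (7) becomes $O(\epsilon_*+\epsilon_s^{4/3})$. This completes the proof of Theorem 2.

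If the inputs come from the two halves, then $\Delta_2$ is independent of $(\hat v_r,V)$. The last term of (7) is then $O(\epsilon_*)$ directly. With $m=\lceil s/\epsilon_s\rceil$ we obtain $O(\epsilon_*+\epsilon_s^{3/2})$. This completes the proof of Theorem 3. ∎

## B Proofs of Intermediate Results

### B.1 Proof of Lemma 1

Fix $l$, write $\varphi=\varphi_l$, and put $x=4(\gamma_l-1)\in[-2,2]$. Set $\varphi(0)=0$ and $\varphi(M+1)=\rho\varphi(M)$. The eigenvector equation becomes

$$\varphi(j+1)=x\varphi(j)-\varphi(j-1),\qquad1\le j\le M.$$

If $x=2\cos\vartheta$, then $\varphi(j)=\varphi(1)\sin(j\vartheta)/\sin\vartheta$, interpreted by continuity when $\sin\vartheta=0$. Thus $|\varphi(j)|\le j|\varphi(1)|$, which gives $\pi_l\ge M^{-3}$.

The recursion preserves the quantity $\varphi(j+1)^2-x\varphi(j+1)\varphi(j)+\varphi(j)^2$. Comparing $j=0$ with $j=M$ gives $\mu_l=(1-x\rho+\rho^2)^{-1}$, and hence the bounds on $\mu_l$. Finally, the three sums equal $\|e_1\|^2$, $\|e_M\|^2$ and $K(0,\rho)_{11}$, each of which is $1$. ∎

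### B.2 Proof of Lemma 2

We show that the derivative of the law in $t$ is a signed measure of small total mass. Write $K=K(\rho,t)$, and let $g_1,\dots,g_M\in\mathbb R^m$ be the rows of $G$. For a purely imaginary vector $z$ and a purely imaginary symmetric matrix $T$, put

$$\phi=\exp\big(z^\top g_1+\tfrac12\mathrm{Tr}[T(G^\top G+S)]\big).$$

For $a\ge2$ we have $\nabla_{g_a}\phi=Tg_a\phi$. Since $\partial_tK=\frac14e_Me_M^\top$, the heat equation for the Gaussian density gives

$$\partial_t\mathbb E\phi=\tfrac18\mathbb E\big[(\mathrm{Tr}\,T+g_M^\top T^2g_M)\phi\big].$$

Let $x\in\mathbb R^M$ satisfy $(Kx)_1=0$. Gaussian integration by parts gives

$$\mathbb E[x^\top GT^jg_M\,\phi]=\mathbb E\big[\big((Kx)_M\,\mathrm{Tr}\,T^j+(Kx)^\top GT^{j+1}g_M\big)\phi\big].$$

Because $K$ is tridiagonal, $(K^ie_M)_1=0$ for $i\le M-2$. We can therefore apply this identity $M-2$ times, starting from $x=e_M$ and $j=2$. The result is

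$$\partial_t\mathbb E\phi=\frac18\,\mathbb E\Big[\Big(\sum_{j=1}^{M-1}(K^{j-1})_{MM}\,\mathrm{Tr}\,T^j+(K^{M-2}e_M)^\top G\,T^Mg_M\Big)\phi\Big].\tag{8}$$

Next we replace the powers of $T$ by random matrices that do not depend on $T$. Let $N=\lfloor n/(4M)\rfloor$, so that $N\gg m$. Since

$$\sum_l\lfloor(n_l-1)/N\rfloor\ge n/N-M\ge M,$$

we can write $S=S_0+S_1+\dots+S_M$ with independent summands. Here $S_i\sim\mathcal W_m(N,\gamma^{(i)})$ for $i\ge1$, with $\gamma^{(i)}\in[1/2,3/2]$. Put

$$R_i=I/\gamma^{(i)}-(N-m-1)S_i^{-1}.$$

For small real symmetric $T$, tilting by $e^{\mathrm{Tr}(TS_i)/2}$ gives a Wishart law with scale matrix $(I/\gamma^{(i)}-T)^{-1}$. The mean formula in Fact 3 therefore yields

$$\mathbb E\big[R_i\,e^{\mathrm{Tr}(TS_i)/2}\big]=T\,\mathbb E\,e^{\mathrm{Tr}(TS_i)/2}.$$

This extends to imaginary $T$ by analytic continuation. By independence, (8) becomes $\partial_t\mathbb E\phi=\frac18\mathbb E[\Xi_t\phi]$, where

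$$\Xi_t=\sum_{j=1}^{M-1}(K^{j-1})_{MM}\,\mathrm{Tr}(R_1\cdots R_j)+(K^{M-2}e_M)^\top G\,R_1\cdots R_M\,g_M .$$

The variable $\Xi_t$ does not depend on $(z,T)$. By uniqueness of Fourier transforms, the difference of the two laws in the lemma is the signed measure

$$\mathcal A\longmapsto\frac18\int_0^\rho\mathbb E\big[\Xi_t\,\mathbf 1\{(g_1,G^\top G+S)\in\mathcal A\}\big]\,dt .$$

It remains to show that $\sup_t\mathbb E|\Xi_t|\to0$. Put $\chi^2=32m/N\to0$. For any fixed $m\times m$ matrix $A$, the variance formula in Fact 3 gives

$$\mathbb E(\mathrm{Tr}\,R_iA)^2\le\frac{8(N-1)}{(N-m)(N-m-3)}\|A\|_F^2\le\frac{\chi^2}{m}\|A\|_F^2 .$$

Applying this to each entry of a product gives $\mathbb E\|R_iA\|_F^2\le\chi^2\|A\|_F^2$ for every $A$ with $m$ rows. By independence, $\mathbb E(\mathrm{Tr}\,R_1\cdots R_j)^2\le\chi^{2j}$, and $\mathbb E\|R_1\cdots R_Mv\|\le\chi^M\|v\|$ for fixed $v$. Since $\|K\|\le3/2$ and $M\ge\log n$,

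$$\mathbb E|\Xi_t|\le\sum_{j\ge1}(3\chi/2)^j+m(3\chi/2)^M\longrightarrow0 .\qquad∎$$

### B.3 Proof of Proposition 1

Call the two experiments 1 and 0, according to the law used. Let $\boldsymbol\xi\in\mathbb R^n$ be the first column of the data, and let $\mathbf Z\in\mathbb R^{n\times m}$ hold the other columns. The Gram matrix is determined by

$$r=\|\boldsymbol\xi\|^2\qquad\text{and}\qquad\Psi=\big(\mathbf Z^\top\boldsymbol\xi/\sqrt r,\ \mathbf Z^\top\mathbf Z\big).$$

The labels $l_1,\dots,l_n$ have the same law in both experiments. Let $n_l$ count label $l$. By Lemma 1, all $n_l$ are positive except with probability $Me^{-n/M^3}=o(1)$.

**The conditional law of $\Psi$.** Condition on the labels and on $\boldsymbol\xi$. The columns of $\mathbf Z$ are i.i.d. centered Gaussians. Their covariance is $\mathbf D=\mathrm{diag}(\gamma_{l_i})$ in experiment 1, and $\mathbf D+\frac\rho{4n}\boldsymbol\xi\boldsymbol\xi^\top$ in experiment 0.

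Let $\boldsymbol\xi_l$ be the part of $\boldsymbol\xi$ carrying label $l$. The span of these $M$ vectors is invariant under both covariances. On its orthogonal complement, both have eigenvalue $\gamma_l$ with multiplicity $n_l-1$.

Put $e=e_M$ in experiment 1 and $e=e_1$ in experiment 0. In each experiment choose the signs of the $\varphi_l$ so that $\langle\varphi_l,e\rangle>0$. Identify the span with $\mathbb R^M$ by the isometry $\boldsymbol\xi_l/\|\boldsymbol\xi_l\|\mapsto\varphi_l$. It carries $\mathbf D$ to $K(0,\rho)$, and it carries $\boldsymbol\xi/\sqrt n$ to

$$w=n^{-1/2}\sum_l\|\boldsymbol\xi_l\|\varphi_l .$$

Thus $\Psi$ has the law of $(G^\top w/\|w\|,\ G^\top G+S)$, with $S$ as in Lemma 2. The columns of $G$ have covariance $K(0,\rho)$ in experiment 1, and $K(0,\rho)+\frac\rho4ww^\top$ in experiment 0.

In either experiment, $\|\boldsymbol\xi_l\|^2/n$ has unconditional mean $\langle\varphi_l,e\rangle^2$ and variance at most $6\langle\varphi_l,e\rangle^2/n$. The inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ then gives

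$$\mathbb E\|w-e\|^2\le6M/n .$$

Multiply $G$ on the left by the plane rotation taking $w/\|w\|$ to $e$. This rotation is within $O(\|w-e\|)$ of the identity in Frobenius norm. By Fact 2, the conditional law of $\Psi$ is within $O(\sqrt m\,\|w-e\|)$ of the law of $(G^\top e,G^\top G+S)$, where the column covariance is now exactly $K(0,\rho)$ in experiment 1 and $K(\rho,\rho)$ in experiment 0. The expected cost of this replacement is $O(\sqrt{mM/n})=o(1)$.

In experiment 1, reverse the order of the rows of $G$. This turns the pair $(K(0,\rho),e_M)$ into $(K(\rho,0),e_1)$. The two replacement laws now depend only on the labels, and Lemma 2 shows that they are within $o(1)$ of each other.

**The conditional law of $r$.** It remains to compare the laws of $r$ given the labels. By Fact 4, they are within $O(n^{-1/2})$ of

$$N\Big(\sum_i\mu_{l_i},\,2\sum_i\mu_{l_i}^2\Big)\qquad\text{and}\qquad N(n,2n),$$

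respectively. By Lemma 1, the $\mu_{l_i}$ have mean $1$ and satisfy $|\mu_{l_i}-1|\lesssim\rho$. So the expected absolute difference of the means is $O(\rho\sqrt n)$, and the ratio of the variances is $1+O(\rho)$. The expected distance between these normal laws is therefore $O(\rho)$. Adding the costs proves the proposition. ∎

### B.4 Proof of Lemma 3

By scaling, take $\omega=1$. Let $\psi$ be a real even Schwartz function whose Fourier transform $\hat\psi$ equals $1$ on $[-1,1]$. Let $f$ be the probability density proportional to $(1+x^2)^{-3}$. Define

$$\nu_h=(1-q)\delta_0+\big\{(1-q)[\psi(x-h)-\psi(x)]+q\,f(x-h)\big\}\,dx ,$$

where $\delta_0$ is the point mass at zero.

For $|h|\le1$ we have $|\psi(x-h)-\psi(x)|\lesssim|h|f(x-h)$. So if $|h|\le c_1q$ with $c_1$ small, the expression in braces lies between $0$ and $2qf(x-h)$. Since $\int\psi=1$, it follows that $\nu_h$ is a probability measure with mean $h$ and bounded fourth moment.

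The difference between $\nu_h$ and the translate of $\nu_0$ by $h$ is $1-q$ times the difference between $\delta_0-\psi$ and its translate. It therefore suffices to bound the $L^1$ norm of $(\delta_0-\psi)*N(0,v^2)$. After rescaling by $v$, this function has Fourier transform

$$\Upsilon(t)=(1-\hat\psi(t/v))\,e^{-t^2/2},$$

which vanishes for $|t|\le v$. By Cauchy–Schwarz and Plancherel, the $L^1$ norm is at most a constant times $\|\Upsilon\|_{L^2}+\|\Upsilon'\|_{L^2}\lesssim e^{-v^2/4}$. ∎

## C Background Material on Concentration and Gaussian Distributions

**Fact 1** (Vershynin, 2018, Theorem 4.6.1). Let Assumption 2 hold, let $\Delta=\hat\Sigma-\Sigma$, and let $\Pi$ project onto a fixed subspace of dimension $r$. With probability at least $1-2e^{-t}$,

$$\|\Pi\Delta\Pi\|\lesssim\lambda_1\Big(\sqrt{\frac{r+t}n}+\frac{r+t}n\Big).$$

Union bounds give two consequences.

(a) Let $v_1,\dots,v_N$ be fixed vectors and $V_1,\dots,V_N$ fixed matrices with $k$ columns, real or complex, all of norm at most $1$. If $k+\log N\le n$, then $\max_j\|v_j^\top\Delta V_j\|\lesssim\lambda_1\sqrt{(k+\log N)/n}$, both in expectation and with probability $1-O(N^{-2})$.

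(b) With probability $1-O(p^{-2})$, we have $\|\Delta_{II}\|\lesssim\lambda_1\sqrt{|I|\log(p)/n}$ for all $I$ with $|I|\le n/\log p$.

**Fact 2.** If $K_i,K_i'\succeq cI$ for all $i$, then

$$\mathrm{TV}\Big(\bigotimes_iN(0,K_i),\ \bigotimes_iN(0,K_i')\Big)\le\frac1c\Big(\sum_i\|K_i-K_i'\|_F^2\Big)^{1/2}.$$

This follows from Pinsker's inequality, since the symmetrized Kullback–Leibler divergence of one pair is $\frac12\mathrm{Tr}[(K'-K)K^{-1}(K'-K)K'^{-1}]$.

**Fact 3** (von Rosen, 1988). Let $S$ be an $m\times m$ Wishart matrix with $N>m+3$ degrees of freedom and scale matrix $\Omega^{-1}$. Then $\mathbb ES^{-1}=\Omega/(N-m-1)$. If $\Omega=I/\gamma$, then for every $m\times m$ matrix $A$,

$$\mathrm{Var}\big(\mathrm{Tr}\,S^{-1}A\big)=\frac{2(\mathrm{Tr}A)^2+(N-m-1)\big(\|A\|_F^2+\mathrm{Tr}A^2\big)}{\gamma^2(N-m)(N-m-1)^2(N-m-3)} .$$

**Fact 4.** If $g_1,\dots,g_n$ are independent standard normals and $c_i\in[1/2,2]$, then $\sum_ic_ig_i^2$ is within total variation $O(n^{-1/2})$ of the normal law with the same mean and variance.

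Indeed, $F=\sum_ic_i(g_i^2-1)$ satisfies $\mathbb E[Ff(F)]=\mathbb E[\tau f'(F)]$ with $\tau=2\sum_ic_i^2g_i^2$. Stein's method bounds the distance by $2\,\mathbb E|\tau/\mathbb E\tau-1|$ (Nourdin and Peccati, 2012, Chapter 5).
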